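\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\miss}{\mathrm{miss}}

\title{Tight Bounds on the Prices of Stability and Fairness\\ in Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Haghtalab, Phillips and Shao showed that stable or envy-free collaboration among $k$ learners can need $\Omega(\sqrt k)$ times as many samples as optimal collaboration. They proved this for random coverage with uniform distributions on sets of equal size, and for linear utilities. We determine the worst case in both settings up to an additive constant. In the coverage setting the gap is linear: the Price of Stability is $k-2\sqrt k+O(1)$, and the Price of Fairness is $k/4+O(1)$ provided that agents with identical data have identical targets. If all agents have the same target, both prices drop to $\sqrt k/2+O(1)$. We also find their order for every value of that target, which is $\Theta(\sqrt{k/\log k})$ when the target is fixed. For linear utilities the worst-case Price of Stability is exactly $\sqrt{k-1}$.
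\end{abstract}

\section{Introduction}

Learners who pool their data can reach their accuracy targets with fewer samples than they would need separately. The cheapest plan, however, may put most of the work on agents who have no need for it. \citet{blum2021} proposed two ways to exclude such plans. A plan is \emph{stable} if every agent would miss her target by sampling less. It is \emph{envy-free} if every agent would miss her target by trading workloads with someone who samples less. Their Theorem~4 shows that either requirement can multiply the sample complexity by $\Omega(\sqrt k)$, where $k$ is the number of agents. That theorem comes with no matching upper bound, which leaves the following question.
\begin{quote}
\emph{How expensive can stability and envy-freeness be, and which differences among the agents make them expensive?}
\end{quote}
We answer it in both settings of their theorem. Table~\ref{tab} lists the results.

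\paragraph{The Gap Is Linear.}
Section~\ref{sec:main} contains the main result. For random coverage with uniform distributions on sets of equal size, the worst-case Price of Stability is $k-2\sqrt k+O(1)$ and the worst-case Price of Fairness is $k/4+O(1)$. One instance on fewer than $2k$ points already makes both prices $\Omega(k)$.

\paragraph{The Role of the Targets.}
Our linear examples give different agents different targets, as the model allows. Section~\ref{sec:sub} shows that this is necessary: with a common target, both prices are $\sqrt k/2+O(1)$ in the worst case. We determine their order for each common target, and we show how they grow toward $k$ as the targets spread apart.

\paragraph{The Role of the Utilities.}
Section~\ref{sec:sub} also treats other utilities. For linear utilities the Price of Stability is at most $\sqrt{k-1}$ whatever the targets are, and this value is attained. For coverage with arbitrary distributions, any fixed common target allows a Price of Fairness arbitrarily close to its maximum $k$.

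\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
Utilities & Targets & Price of Stability & Price of Fairness & Theorem\\
\midrule
Uniform coverage & arbitrary & $k-2\sqrt k+O(1)$ & $k/4+O(1)$ & \ref{thm:main}\\
Uniform coverage & common & $\sqrt k/2+O(1)$ & $\sqrt k/2+O(1)$ & \ref{thm:common}\\
Uniform coverage & common, fixed & $\Theta(\sqrt{k/\log k})$ & $\Theta(\sqrt{k/\log k})$ & \ref{thm:range}\\
Linear & arbitrary & $\sqrt{k-1}$ & $\sqrt k+O(1)$ & \ref{thm:linear}\\
General coverage & common, fixed & $\infty$ & $k$ & \ref{thm:general}\\
\bottomrule
\end{tabular}
\caption{Suprema of the two prices over the classes defined in Section~\ref{sec:settings}. The previous bound for these utilities was $\Omega(\sqrt k)$. For coverage it used a common target that depends on $k$.}
\label{tab}
\end{table}

\subsection{Related Work}

The model is due to \citet{blum2021}, whose Theorem~4 is the closest earlier result. We use their idea of \emph{core} agents, who sample efficiently but are easily satisfied, and \emph{petal} agents, who are left to do the work. Lemma~\ref{lem:flower} is their flower construction with the constants tracked, and the example in Theorem~\ref{thm:linear} is a variant of it. The swap argument in Lemma~\ref{lem:floor} follows their Theorem~7. We know of no later improvement of the $\Omega(\sqrt k)$ bound in their settings, and of no matching upper bound.

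\citet{procaccia2025} study a related game with integer contributions and high-probability PAC targets. They show that its Price of Stability can be $\Omega(\log(1/\eps))$ for error $\eps$, so it is unbounded as $\eps\to0$. The unbounded ratio in our Theorem~\ref{thm:general} holds at every fixed error, for coverage utilities. \citet{donahue2021} bound the Price of Anarchy of a different game, in which agents choose coalitions.

Stable equilibria for linear utilities have the form of equilibria in network public goods games \citep{bk2007}. The quadratic potential in Appendix~\ref{app:linear} is that of \citet{bkd2014}, and the potential in Lemma~\ref{lem:floor} is another instance of the method of \citet{ms1996}. Summing equilibrium conditions and comparing them with an optimum, as we do in Section~\ref{sec:sub}, is familiar from selfish routing \citep{css2004}.

\section{Problem Formulation}

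We first recall the framework of \citet{blum2021} and then fix the classes of instances.

\subsection{The Framework}

Agent $i\in[k]$ has a contribution $\theta_i\ge0$, a nondecreasing utility $u_i:\R_+^k\to\R$ and a target $\mu_i$. A profile $\theta$ is \emph{feasible} if $u_i(\theta)\ge\mu_i$ for all $i$. Its \emph{cost} is $\sum_i\theta_i$. We write $\theta^{\mathrm{opt}}$ for a cheapest feasible profile and $\OPT$ for its cost.

\begin{definition}[Stability and envy-freeness]
A feasible profile $\theta$ is \emph{stable} if no agent still meets her target after lowering her own contribution. Agent $i$ \emph{envies} agent $j$ if $\theta_j<\theta_i$ and $i$ still meets her target when $\theta_i$ and $\theta_j$ are exchanged. A feasible profile without envy is \emph{envy-free}.
\end{definition}

\begin{definition}[Prices of Stability and Fairness]
$\PoS$ is the infimum of the costs of stable profiles, divided by $\OPT$. $\PoF$ is the same ratio for envy-free profiles.
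\end{definition}

Giving everyone the contribution $\max_j\theta_j^{\mathrm{opt}}$ is envy-free, so $\PoF\le k$ always holds.

\subsection{The Settings}\label{sec:settings}

\paragraph{Random Coverage.}
Agent $i$ has a distribution $(q_{ix})_{x\in\cX}$ on a finite set $\cX$. Independently of the others, she draws $m_i$ samples, where $m_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ has mean $\theta_i$. Her expected \emph{missing mass} and her utility are
\[
\miss_i=\sum_{x\in\cX}q_{ix}\prod_{j=1}^k\mathbb E\big[(1-q_{jx})^{m_j}\big],
\qquad u_i=1-\tfrac12\miss_i .
\]
We take $\mu_i\in(1/2,1)$ and call $\eps_i=2(1-\mu_i)\in(0,1)$ her \emph{tolerance}. Her constraint is $\miss_i\le\eps_i$.

In all our coverage examples every $q_{ix}$ is less than $1$. Hence, on any bounded box, the one-sided derivatives of $u_i$ lie in $[0,1/2]$, and those with respect to $\theta_i$ are bounded away from $0$. The examples are therefore \emph{well-behaved} in the sense of \citet[Appendix~B]{blum2021}. Their Theorem~2 states that well-behaved instances have a stable profile.

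\paragraph{Uniform Coverage.}
This is the special case in which agent $i$ is uniform on a set $S_i$, all the sets have the same size $b\ge2$, and $\cX=\bigcup_iS_i$. We leave out $b=1$, where any inefficiency comes from the rounding rule alone.

\paragraph{Linear Utilities.}
Here $u(\theta)=W\theta$ and $\mu_i>0$, where $W\in[0,1]^{k\times k}$ is symmetric and positive semidefinite with unit diagonal.

\paragraph{Twins.}
Two agents are \emph{twins} if $S_i=S_j$ in a uniform instance, or if $W_{ij}=1$ in a linear one. A swap between twins changes no utility, so envy-freeness forces them to contribute equally. In both classes we assume that \emph{twins have equal targets}. Only the upper bounds on $\PoF$ use this assumption. For comparison, Theorem~7 of \citet{blum2021} excludes twins altogether.

\section{Structure of Equilibria in Uniform Coverage}\label{sec:structure}

This section collects three tools. The first is a change of variables that removes the rounding. Define the \emph{effort} of agent $i$ as $t_i=\psi(\theta_i)$, where
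\[
\psi(\theta)=\lambda\lfloor\theta\rfloor-\ln\Big(1-\frac{\theta-\lfloor\theta\rfloor}{b}\Big),
\qquad \lambda=-\ln(1-1/b).
\]
Then $\mathbb E[(1-1/b)^{m_i}]=e^{-t_i}$. Give each point measure $1/b$, so that every support has measure $1$, and write $\int_Ah=\frac1b\sum_{x\in A}h(x)$. The \emph{load} of $t$ is $f=\sum_jt_j\mathbf 1_{S_j}$, and
\[
\miss_i(t)=\int_{S_i}e^{-f}.
\]
The map $\psi$ is an increasing bijection of $\R_+$ and is the same for all agents. It therefore preserves feasibility, stability and envy. A feasible $t$ is stable exactly when $\miss_i(t)=\eps_i$ for every $i$ with $t_i>0$. Convexity of $y\mapsto-\ln(1-y/b)$ on $[0,1]$, together with $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, gives
\begin{equation}\label{eq:round}
\theta\le b\,\psi(\theta)\le(1+1/b)\,\theta .
\end{equation}
To \emph{refine} an instance is to replace every point by $N$ copies. This leaves the functions $\miss_i(t)$ unchanged and multiplies $b$ by $N$. So \eqref{eq:round} implies the following lemma.

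\begin{lemma}\label{lem:refine}
Suppose that some feasible profile has total effort $G$, and that every stable (respectively, envy-free) profile has total effort at least $RG$. Then $\PoS$ (respectively, $\PoF$) is at least $R/(1+1/b)$, and its supremum over refinements is at least $R$.
\end{lemma}

The second tool produces envy-free profiles by imposing a minimum effort. For $\sigma\ge0$, a \emph{$\sigma$-equilibrium} is a feasible $t\in[\sigma,\infty)^k$ such that $\miss_i(t)=\eps_i$ whenever $t_i>\sigma$. The $0$-equilibria are the stable profiles.

\begin{lemma}\label{lem:floor}
For every $\sigma\ge0$ there is an envy-free $\sigma$-equilibrium. If there are no twins, every stable profile is envy-free, and so $\PoS\ge\PoF$.
\end{lemma}

\begin{proof}
The function $\Phi(t)=\int_\cX e^{-f}+\sum_i\eps_it_i$ attains a minimum on $[\sigma,\infty)^k$. Since $\partial_i\Phi=\eps_i-\miss_i(t)$, every minimizer is a $\sigma$-equilibrium. Averaging the efforts within each class of twins does not change $\Phi$, so some minimizer gives twins equal efforts.

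Take any $\sigma$-equilibrium with this property, and let $t_i>t_j$. Then $\miss_i(t)=\eps_i$ and $S_i\ne S_j$. The swap preserves the load on $S_i\cap S_j$ and lowers it on the nonempty set $S_i\setminus S_j$. Thus $i$ does not envy $j$.
\end{proof}

The third tool compares an equilibrium with the optimum. In all upper bounds for uniform coverage, $t$ is the profile under study, with load $f$ and total effort $T$. We let $s_i=\psi(\theta_i^{\mathrm{opt}})$, with load $g$ and total effort $G>0$, and we put
\[
A_i=\{x\in S_i: f(x)\le g(x)\}.
\]

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] If $t$ is a $\sigma$-equilibrium and $t_i>\sigma$, then
\begin{equation}\label{eq:compare}
\int_{S_i}\big(e^{-g}-e^{-f}\big)\le0 .
\end{equation}
In particular $A_i\neq\emptyset$ and $t_i\le G$.
\item[(b)] A stable profile with $T\le RG$ costs at most $(R+1)\OPT$. If some envy-free profile has $T\le RG$, then $\PoF\le R+1$.
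\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\miss_i(s)\le\eps_i=\miss_i(t)$. This is \eqref{eq:compare}, and it forces $A_i\ne\emptyset$. Any $x\in A_i$ satisfies $t_i\le f(x)\le g(x)\le G$.

For (b), let $t$ be stable. By (a), each agent with $t_i>0$ has a point with $f\le g$ in her support. Hence
\[
T\le\sum_{x:\,f(x)\le g(x)}f(x)\le\sum_xg(x)=bG .
\]
By \eqref{eq:round}, the cost is at most $(1+1/b)\min\{R,b\}\OPT\le(R+1)\OPT$. For the second claim, compare the given profile with an envy-free $0$-equilibrium. One of the two has total effort at most $\min\{R,b\}G$, and the same calculation applies.
\end{proof}

\section{Linear Bounds on the Prices of Stability and Fairness}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge5$. Over uniform coverage instances with $k$ agents,
\[
k-2\sqrt k\le\sup\PoS\le k-2\sqrt k+5
\qquad\text{and}\qquad
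\frac k4-\frac12\le\sup\PoF\le\frac k4+8 .
\]
The upper bound on $\PoS$ holds even for the most expensive stable profile. Moreover, there is a single instance on $2k-4$ points, with all tolerances at least $k^{-2}$, in which $\PoS\ge\PoF\ge(k-3)/8$.
\end{theorem}

Here is the idea. In the lower bounds, each petal has one point that no other petal can sample, and her tolerance is too small for her to ignore it. A few tolerant cores could cover all these points at once, but they gain nothing by doing so.

The upper bounds use the identity $|S_i\setminus S_o|=|S_o\setminus S_i|$, where $o$ is the largest contributor in the optimum. If $S_o$ contains points needed by many different agents, then it omits as many points of each $S_i$. The optimum samples the omitted points less heavily and still satisfies agent $i$. This limits how demanding she can be.

\subsection{Proof of the Lower Bounds}

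\paragraph{Fairness.}
Let $n=k-2$. The domain is the disjoint union of a set $K$ of size $n-1$, a set $Z=\{z_1,\dots,z_n\}$ and one more point $y$. Petal $i\in[n]$ has support $K\cup\{z_i\}$ and tolerance $e^{-L}$, where $L\ge\ln(2n)$. Two cores have supports $Z$ and $K\cup\{y\}$, and both have tolerance $1-\frac1{2n}$. Thus $b=n$ and there are no twins. Giving each core effort $L$ puts load $L$ on every point. This is feasible and has total effort $2L$.

Let $t$ be envy-free, and let $t_0$ be the effort of the core with support $Z$. The constraint of petal $i$ implies $e^{-f(z_i)}/n\le e^{-L}$, so
\[
f(z_i)=t_0+t_i\ge L-\ln n\ge\ln2 .
\]
A swap between this core and petal $i$ preserves $f(z_i)$, and so leaves the core with missing mass at most $1-\frac1{2n}$. Since the core has no envy, $t_0\le t_i$. Hence $t_i\ge(L-\ln n)/2$ for every petal, and Lemma~\ref{lem:refine} applies with
\[
R=\frac n4\Big(1-\frac{\ln n}{L}\Big).
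\]
Letting $L\to\infty$ gives $\sup\PoF\ge(k-2)/4$. Taking $L=2\ln n$, without refinement, gives $\PoF\ge n^2/(8(n+1))\ge(k-3)/8$. In that instance $\PoS\ge\PoF$ by Lemma~\ref{lem:floor}.

\paragraph{Stability.}
Let $c=\lceil\sqrt k\rceil$ and $n=k-c\ge2$. Let $K$ be the union of disjoint sets $K_1,\dots,K_c$ of size $n-1$, and let $Z=\{z_1,\dots,z_n\}$ be disjoint from $K$. Petal $i\in[n]$ has support $K\cup\{z_i\}$ and tolerance $e^{-L}$. Core $j\in[c]$ has support $(K\setminus K_j)\cup Z$ and tolerance $1/2$. The supports are distinct and have size $b=|K|+1$. Take $L>\ln(2b)$.

Giving each core effort $L/(c-1)$ puts load at least $L$ on every point, so this profile is feasible. Conversely, every point lies in a petal, so every feasible profile has load at least $L-\ln b>\ln2$ everywhere. The constraints of the cores are then slack. In a stable profile the cores therefore contribute nothing, and $t_i=f(z_i)\ge L-\ln b$ for every petal. Letting $L\to\infty$ in Lemma~\ref{lem:refine} gives
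\[
\sup\PoS\ge\frac{n(c-1)}c=k+1-c-\frac kc\ge k-2\sqrt k .
\]

\subsection{Proof of the Upper Bound on the Price of Stability}

Let $t$ be stable. Choose an agent $o$ with the largest $s_o$, and put
\[
\gamma=s_o,\qquad a=\max\{G-\gamma,\;G/2\},\qquad V=\{i:t_i>a\}.
\]
We first show that
\begin{equation}\label{eq:excess}
\sum_{i\in V}(t_i-a)\le G/2 .
\end{equation}
Assume $V\ne\emptyset$. Let $i\in V$ and $x\in A_i$. Since $g(x)\ge t_i>G-\gamma$, we have $x\in S_o$. Since $f(x)\le G$, no other agent of $V$ has $x$ in her support. So the sets $A_i$, $i\in V$, are disjoint nonempty subsets of $S_o$, and their union $A$ satisfies $A\cap S_i=A_i$. Put $w_i=|A_i|/|A|$. Then $\sum_{i\in V}w_i=1$, and because the supports have equal size,
\begin{equation}\label{eq:size}
|S_i\setminus S_o|=|S_o\setminus S_i|\ge(1-w_i)|A| .
\end{equation}
The integrand in \eqref{eq:compare} is at least $e^{-G}-e^{-t_i}$ on $A_i$, at least $e^{-a}-e^{-t_i}>0$ on $S_i\setminus S_o$, and nonnegative on the rest of $S_i$. By \eqref{eq:size} and convexity,
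\[
e^{-t_i}\ge w_ie^{-G}+(1-w_i)e^{-a}\ge e^{-w_iG-(1-w_i)a}.
\]
Thus $t_i-a\le w_i(G-a)\le w_iG/2$. Summing over $V$ proves \eqref{eq:excess}.

Next take an agent with the largest effort $\tau$, and a point $x$ of her support with $f(x)\le g(x)$. Suppose that $x$ lies in $c$ supports. The corresponding agents have total effort $f(x)\le G$, and $\tau\le g(x)\le c\gamma$. Since $c\ge1$,
\[
\min\{\tau,a\}\le\max\big\{\min\{c\gamma,\,G-\gamma\},\;G/2\big\}\le\frac{c}{c+1}\,G .
\]
Each of the other $k-c$ agents has $t_j\le\min\{\tau,a\}+\max\{t_j-a,0\}$. Together with \eqref{eq:excess}, this gives
\[
\frac TG\le\frac32+\frac{(k-c)c}{c+1}
=k+\frac72-(c+1)-\frac{k+1}{c+1}
\le k+\frac72-2\sqrt{k+1}.
\]
The bound follows from Lemma~\ref{lem:compare}(b).

\subsection{Proof of the Upper Bound on the Price of Fairness}

Keep $o$ and $\gamma$ as above, and let $t$ be an envy-free $\sigma$-equilibrium with $\sigma=G/4$. Put $\delta_i=t_i-G/4-s_i$ and now let $V=\{i:\delta_i>0\}$. It suffices to prove that $\sum_{i\in V}\delta_i\le6G$. Indeed, then $T\le(k/4+7)G$, and Lemma~\ref{lem:compare}(b) applies.

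Assume $V\neq\emptyset$. Let $i\in V$, and let $x\in S_i$ lie in exactly $d$ supports. All efforts are at least $G/4$, so
\begin{equation}\label{eq:load}
f(x)\ge\delta_i+s_i+dG/4 .
\end{equation}

Suppose first that $x\notin S_o$. Then $g(x)\le G-\gamma$ and
\[
g(x)-s_i\le\min\{(d-1)\gamma,\;G-\gamma\}\le\frac{d-1}{d}\,G\le\frac{dG}4 .
\]
So $f(x)-g(x)\ge\delta_i$. It follows that $A_i\subseteq S_o$ and that
\begin{equation}\label{eq:loss}
e^{-g}-e^{-f}\ge e^{-(G-\gamma)}\big(1-e^{-\delta_i}\big)\quad\text{on }S_i\setminus S_o .
\end{equation}

Suppose next that $x\in A_i$. By \eqref{eq:load}, $dG/4<g(x)-s_i\le\min\{G,(d-1)\gamma\}$. Hence $d\in\{2,3\}$, and
\[
f(x)+\gamma>\frac{dG}4+\frac{dG}{4(d-1)}=\frac{d^2}{4(d-1)}\,G\ge G .
\]
Since $0\le g(x)-f(x)\le G$, we obtain
\begin{equation}\label{eq:gain}
e^{-f}-e^{-g}\le e^{-(G-\gamma)}\big(1-e^{-G}\big)\quad\text{on }A_i .
\end{equation}

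Again let $A=\bigcup_{i\in V}A_i$ and $w_i=|A_i|/|A|$. Each point of $A$ lies in at most three supports, so $\sum_{i\in V}w_i\le3$. We have $A\subseteq S_o$, and $A\cap S_i=A_i$ because $f\le g$ on $A$. So \eqref{eq:size} still holds. Substituting \eqref{eq:size}, \eqref{eq:loss} and \eqref{eq:gain} into \eqref{eq:compare} gives
\[
(1-w_i)\big(1-e^{-\delta_i}\big)\le w_i\big(1-e^{-G}\big).
\]
As $\delta_i\le t_i\le G$, concavity gives $1-e^{-\delta_i}\ge(\delta_i/G)(1-e^{-G})$. Thus $(1-w_i)\delta_i\le w_iG$, and so $\delta_i\le w_i(G+\delta_i)\le2w_iG$. Summing over $V$ gives $\sum_{i\in V}\delta_i\le 6G$, which completes the proof of Theorem~\ref{thm:main}.\qed

\section{When Is the Gap Sublinear?}\label{sec:sub}

The examples in Section~\ref{sec:main} mix demanding agents with tolerant ones. In uniform coverage, one cannot go beyond order $\sqrt k$ without doing so.

\begin{theorem}\label{thm:common}
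Let $k\ge5$. Over uniform coverage instances whose $k$ agents have a common target, both $\sup\PoS$ and $\sup\PoF$ lie between $(\sqrt k-1)/2$ and $(\sqrt k+3)/2$.
\end{theorem}

The lower bound uses targets just above the trivial accuracy $1/2$. To describe other targets, define
\[
\Lambda(\eps)=\ln\Big(2+\sqrt k\,\frac{1-\eps}{\eps}\Big).
\]

\begin{theorem}\label{thm:range}
Let $k\ge5$ and $0<\alpha\le\beta<1$, and put
\[
\rho=\frac\beta\alpha,\qquad B=\max_{\eps\in[\alpha,\beta]}\sqrt{\frac{k\beta}{\eps\Lambda(\eps)}} .
\]
In every uniform coverage instance with $k$ agents and tolerances in $[\alpha,\beta]$, both prices are at most $8B+4\rho+1$. If $\rho=1$ or $\rho\Lambda(\alpha)\le k$, then the supremum of each price over these instances is $\Theta(1+B)$, with absolute constants.
\end{theorem}

For a common tolerance $\eps$, the worst case is therefore $\Theta\big(1+\sqrt{k/\Lambda(\eps)}\big)$, uniformly in $k$ and $\eps$. This is $\Theta(\sqrt k)$ when $1-\eps=O(1/\sqrt k)$. It is $\Theta(\sqrt{k/\log k})$ for fixed $\eps$, and $\Theta(1)$ when $\eps\le e^{-k}$. For tolerances in $[k^{-a},1/2]$ with fixed $0<a<1$, the worst case is $\Theta(\sqrt{k^{1+a}/\log k})$.

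The proof is in Appendix~\ref{app:range}. The logarithm appears because, in a bad instance, much of each petal is covered almost perfectly at equilibrium. The optimum must also cover that part almost perfectly, which takes effort of order $\Lambda(\eps)$.

For linear utilities, unequal targets do not increase the worst-case Price of Stability.

\begin{theorem}\label{thm:linear}
Let $k\ge3$. For linear utilities with $k$ agents, every stable profile costs at most $\sqrt{k-1}\cdot\OPT$, and $\PoF\le\sqrt{k-1}$. There is an instance with a common target and off-diagonal entries at most $1/\sqrt{k-1}$ in which $\PoS=\sqrt{k-1}$ and $\PoF\ge\sqrt{k-1}-1$.
\end{theorem}

For coverage with arbitrary distributions, a common target gives no protection.

\begin{theorem}\label{thm:general}
Fix $k\ge2$ and $\eps\in(0,1)$. Over well-behaved random coverage instances with $k$ agents and common tolerance $\eps$, we have $\sup\PoS=\infty$ and $\sup\PoF=k$.
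\end{theorem}

These two theorems are proved in Appendices~\ref{app:linear} and~\ref{app:general}.

\subsection{Proof of Theorem~\ref{thm:common}}

Let $t$ be stable. Multiplying \eqref{eq:compare} by $t_i$ and summing over $i$ gives, for arbitrary tolerances,
\begin{equation}\label{eq:sum}
\int_\cX f\big(e^{-g}-e^{-f}\big)\le0 .
\end{equation}
Now let all tolerances equal $\eps$, and use the inner product $\langle h,h'\rangle=\eps^{-1}\int_\cX hh'e^{-f}$. We have $\|\mathbf 1_{S_i}\|^2=\miss_i(t)/\eps\le1$, with equality if $t_i>0$. Therefore
\[
\langle f,\mathbf 1\rangle=T,\qquad\langle g,\mathbf 1\rangle\le G,\qquad\|g\|\le G,\qquad\|\mathbf 1\|\le\sqrt k .
\]
Since $e^{-g}-e^{-f}\ge(f-g)e^{-f}$, inequality \eqref{eq:sum} implies $\langle f,f-g\rangle\le0$. Equivalently, $\|f-g/2\|\le\|g\|/2$. By Cauchy--Schwarz,
\[
T=\langle g/2,\mathbf 1\rangle+\langle f-g/2,\mathbf 1\rangle\le\frac{1+\sqrt k}2\,G .
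\]
Lemmas~\ref{lem:floor} and~\ref{lem:compare}(b) now give both upper bounds.

The lower bounds follow from the next lemma, by taking $r=\lfloor\sqrt{k-1}\rfloor\ge\sqrt k-1$ and letting $\eps\to1$.

\begin{lemma}[after \citealp{blum2021}]\label{lem:flower}
Let $r\ge2$ be an integer with $r^2\le k-1$, and suppose that $z=r(1-\eps)<1$. Over uniform coverage instances with $k$ agents and common tolerance $\eps$, the supremum of each price is at least $\frac r2\cdot\frac{z}{-\ln(1-z)}$.
\end{lemma}

\begin{proof}
The support of the core has $r$ points. Each of the $k-1$ petals has one of these points and $r-1$ private points, and each core point is used by at least $r$ petals. Giving effort $-\ln(1-z)$ to the core alone is feasible.

Let $t$ be envy-free, and let $t_0$ be the effort of the core. If the core swaps with petal $i$, their shared point keeps its load, and the other $r-1$ core points have load at least $t_i$. The missing mass of the core is then at most $\miss_i(t)\le\eps$. Hence $t_0\le t_i$ for every petal $i$.

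Fix a core point. Let $y$ be the total effort of its petals, and let $i$ be the one with least effort. Then
\[
1-\eps\le\int_{S_i}f=\Big(1-\frac1r\Big)t_i+\frac{t_0+y}r\le t_i+\frac yr\le\frac{2y}r .
\]
So $y\ge z/2$, and the total effort is at least $rz/2$. There are no twins, so Lemmas~\ref{lem:refine} and~\ref{lem:floor} finish the proof.
\end{proof}

\section{Conclusion}

Stability and envy-freeness can each cost a factor linear in the number of agents, even for uniform distributions on sets of equal size. The order $\sqrt k$ is the true worst case for linear utilities, and for uniform coverage with a common target. Two finer questions remain open: the exact additive constants, and the order of the prices for a prescribed tolerance range with $\rho>1$ and $\rho\Lambda(\alpha)>k$.

\begin{thebibliography}{9}

\bibitem[Blum et~al.(2021)]{blum2021}
A.~Blum, N.~Haghtalab, R.~L. Phillips and H.~Shao.
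One for one, or all for all: Equilibria and optimality of collaboration in federated learning.
In \emph{International Conference on Machine Learning}, pages 1005--1014, 2021. arXiv:2103.03228.

\bibitem[Bramoull\'e and Kranton(2007)]{bk2007}
Y.~Bramoull\'e and R.~Kranton.
Public goods in networks.
\emph{Journal of Economic Theory}, 135, 2007.

\bibitem[Bramoull\'e et~al.(2014)]{bkd2014}
Y.~Bramoull\'e, R.~Kranton and M.~D'Amours.
Strategic interaction and networks.
\emph{American Economic Review}, 104, 2014.

\bibitem[Correa et~al.(2004)]{css2004}
J.~R. Correa, A.~S. Schulz and N.~E. Stier-Moses.
Selfish routing in capacitated networks.
\emph{Mathematics of Operations Research}, 29, 2004.

\bibitem[Donahue and Kleinberg(2021)]{donahue2021}
K.~Donahue and J.~Kleinberg.
Optimality and stability in federated learning: A game-theoretic approach.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.09580.

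\bibitem[Monderer and Shapley(1996)]{ms1996}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14, 1996.

\bibitem[Procaccia et~al.(2025)]{procaccia2025}
A.~D. Procaccia, H.~Shao and I.~Shapira.
Incentives in federated learning with heterogeneous agents.
arXiv:2509.21612, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

\subsection{The Upper Bound}

Let $t$ be stable and put $M=\min\{1,G\}$. Then $1-e^{-y}\le M$ for $0\le y\le G$. We claim that, at every point,
\begin{equation}\label{eq:point}
f\big(1-e^{-g}\big)\le f\big(e^{f-g}-1\big)+2Mg .
\end{equation}
If $f\le g$, both $f(1-e^{-g})$ and $f(1-e^{-(g-f)})$ are at most $Mg$, which gives the claim. If $f>g$, then $f(1-e^{-g})\le Mg+(f-g)g\le Mg+f(e^{f-g}-1)$.

Define $v_i=\int_{S_i}e^{-f}(1-e^{-g})\ge0$. Multiply \eqref{eq:point} by $e^{-f}$ and integrate. Using \eqref{eq:sum} and $\int_\cX ge^{-f}=\sum_is_i\,\miss_i(t)\le\beta G$, we get
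\begin{equation}\label{eq:budget}
\sum_it_iv_i\le2\beta MG .
\end{equation}
If $t_i>0$, then $\int_{S_i}e^{-g}\le\eps_i=\int_{S_i}e^{-f}$. This gives two lower bounds on $v_i$:
\begin{align}
v_i&=\eps_i-\int_{S_i}e^{-f-g}\ge\eps_i\big(1-e^{-t_i}\big),\label{eq:v1}\\
v_i&\ge\int_{S_i}e^{-g}\big(1-e^{-f}\big)\ge e^{-G}(1-\eps_i).\label{eq:v2}
\end{align}
Write $\Lambda_i=\Lambda(\eps_i)$, so that $\eps_i\Lambda_i\ge k\beta/B^2$. Every agent with $t_i>0$ belongs to at least one of the following groups.

\emph{Agents with $t_i>1$.} By \eqref{eq:v1}, $v_i\ge\alpha/2$. By \eqref{eq:budget}, their total effort is at most $4\rho G$.

\emph{Agents with $0<t_i\le1$ and $\Lambda_i\le4\max\{1,G\}$.} By \eqref{eq:v1},
\[
v_i\ge\frac{\eps_it_i}2\ge\frac{k\beta\,t_i}{8B^2\max\{1,G\}} .
\]
Since $M\max\{1,G\}=G$, inequality \eqref{eq:budget} gives $\sum t_i^2\le16B^2G^2/k$ over this group. By Cauchy--Schwarz, its total effort is at most $4BG$.

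\emph{Agents with $t_i>0$ and $\Lambda_i>4\max\{1,G\}$.} Feasibility of $s$ implies $\eps_i\ge e^{-G}$. Also, $1-\eps_i=\eps_i(e^{\Lambda_i}-2)/\sqrt k\ge\eps_ie^{\Lambda_i}/(2\sqrt k)$. By \eqref{eq:v2},
\[
v_i\ge\frac{e^{\Lambda_i-2G}}{2\sqrt k}\ge\frac{e^{\Lambda_i/2}}{2\sqrt k}\ge\frac12\sqrt{\frac{\Lambda_i}k}\ge\frac1{2B},
\]
where the last step uses $\eps_i\le\beta$. By \eqref{eq:budget}, their total effort is at most $4BG$.

Thus $T\le(8B+4\rho)G$, and Lemmas~\ref{lem:floor} and~\ref{lem:compare}(b) bound both prices by $8B+4\rho+1$. If $\rho\Lambda(\alpha)\le k$, then $\rho\le\sqrt{k\rho/\Lambda(\alpha)}\le B$. So under either hypothesis of the theorem the bound is $O(1+B)$.

\subsection{The Lower Bound}

Both prices are at least $1$, so we may assume $B\ge104$. Then $\rho\Lambda(\alpha)\le k$ holds in the case $\rho=1$ as well. Let $\eps$ attain the maximum defining $B$, and put
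\[
\Lambda=\Lambda(\eps),\qquad D=\frac{B\eps}\beta=\sqrt{\frac{k\eps}{\beta\Lambda}},\qquad d=\lceil D\rceil,\qquad r=\lfloor B/52\rfloor\ge2 .
\]
We have $BD=k/\Lambda$. Since $\ln2\le\beta\Lambda/\eps\le\rho\Lambda(\alpha)\le k$, we also have $1\le D\le\frac54\sqrt k$ and $d\le2D$. It suffices to show that both suprema are at least $r/96$.

Suppose first that $1-\eps<\eps/d$. Then $\eps>1/2$, so $B\le2D$. Hence $r(1-\eps)\le1/2$ and $r^2\le k-1$, and Lemma~\ref{lem:flower} gives the bound $r/4$. From now on assume $\eps/d\le1-\eps$.

\paragraph{The Instance.}
Let $c=\lceil8\Lambda+2\rceil\le13\Lambda$. Choose rational numbers
\[
m\in\Big[\frac\eps{2d},\frac\eps d\Big],\qquad p\in\Big[\eps-\frac m2,\;\eps-\frac m3\Big].
\]
Then $p>0$, $\eps<p+m<1$ and $rm\le\beta/2$. The supports are built from disjoint blocks as follows. All block measures are rational, so they can be realized with a suitable $b$.
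\begin{itemize}
\item There are $c$ cores, with tolerance $\beta$. Each has $r$ \emph{cells} of measure $m$, which it shares with no other core. The rest of its support is a block $F$ of measure $1-rm$, common to all cores.
\item There are $k-c-1$ petals, with tolerance $\eps$. Each has one cell, a private block of measure $p$, and a block $K$ of measure $1-p-m$ that is common to all petals. Every cell is used by at least $d$ petals.
\item There is one \emph{hub}, with tolerance $\eps$. It has $K$ and a private block of measure $p+m$.
\end{itemize}
There are enough petals because $crd+c+1\le2crd\le2\cdot13\Lambda\cdot\frac B{52}\cdot2D=k$. There are no twins.

\paragraph{A Cheap Feasible Profile.}
Give each core effort $2$ and the hub effort $2c$, for a total of $4c$. Since $\sqrt k\ge2$, we have $e^{-\Lambda}\le\eps/2\le\beta/2$. So the hub has missing mass $e^{-2c}\le\eps$, and each core has missing mass at most $rm+e^{-2c}\le\beta$. Moreover,
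\[
(1-\eps)e^{-2c}\le(1-\eps)e^{-\Lambda-4}\le\frac{\eps}{30\sqrt k}\le\frac\eps{12d}\le\frac m6 .
\]
Hence each petal has missing mass at most $p+me^{-2}+m/6\le\eps$.

\paragraph{Envy-Free Profiles.}
We show that every envy-free profile has total effort at least $cr/24$. This is clear if every petal has effort at least $1/4$, so suppose that some petal has less.

Call a core \emph{active} if its effort is at least $1/4$. Suppose that at least $c/2$ cores are active, and let one of them swap with that petal. The other active cores keep load at least $(c/2-1)/4\ge\Lambda$ on $F$. The swapping core then has missing mass at most $rm+e^{-\Lambda}\le\beta$, contrary to envy-freeness. So more than $c/2$ cores are inactive.

Fix a cell of an inactive core, and let $y$ be the total effort of its petals. One of them has effort at most $y/d$. Using $e^{-x}\ge1-x$, her constraint implies
\[
p+\frac m2\ge\eps\ge p\Big(1-\frac yd\Big)+m\Big(\frac34-y\Big).
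\]
Since $p/d\le2m$, this gives $y\ge1/12$. There are more than $cr/2$ such cells, which proves the claim. By Lemmas~\ref{lem:refine} and~\ref{lem:floor}, both suprema are at least $r/96$.\qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{The Upper Bound.}
Let $\theta$ be stable. Let $x$ and $y$ be the positive and negative parts of $\theta-\theta^{\mathrm{opt}}$, so that $\theta-\theta^{\mathrm{opt}}=x-y$. If $x_i>0$, then $\theta_i>0$, and so $(W\theta)_i=\mu_i\le(W\theta^{\mathrm{opt}})_i$. Hence $x^\top Wx\le x^\top Wy$. Cauchy--Schwarz for the form $W$ now gives $x^\top Wx\le y^\top Wy$. Since $W$ has unit diagonal and entries in $[0,1]$,
\[
\|x\|_2^2\le x^\top Wx\le y^\top Wy\le\|y\|_1^2 .
\]
If $y=0$, then $x=0$. Otherwise $x$ has at most $k-1$ nonzero entries. In both cases $\|x\|_1\le\sqrt{k-1}\,\|y\|_1$. Adding $\sum_i\min\{\theta_i,\theta_i^{\mathrm{opt}}\}$ to both sides shows that $\theta$ costs at most $\sqrt{k-1}\cdot\OPT$.

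It remains to find a stable profile that is envy-free. The function $\frac12\theta^\top W\theta-\mu^\top\theta$ attains a minimum on $\R_+^k$, because $\theta^\top W\theta\ge\|\theta\|_2^2$ there. Its minimizers are stable by the first-order conditions. Twins have identical rows in the positive semidefinite matrix $W$, so averaging within classes of twins yields another minimizer. In that profile, $\theta_i>\theta_j$ implies $u_i(\theta)=\mu_i$ and $W_{ij}<1$. The swap changes $u_i$ by $(\theta_i-\theta_j)(W_{ij}-1)<0$, so there is no envy.

\paragraph{The Lower Bound.}
Let $n=k-1$ and let all targets equal $1$. Assign orthonormal vectors to the petals $1,\dots,n$, assign their normalized sum to the core $0$, and let $W$ be the Gram matrix. Then
\[
u_i=\theta_i+\frac{\theta_0}{\sqrt n}\quad(i\ge1),\qquad
u_0=\theta_0+\frac1{\sqrt n}\sum_{i\ge1}\theta_i=\frac1{\sqrt n}\sum_{i\ge1}u_i .
\]
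The core alone can satisfy everyone, so $\OPT\le\sqrt n$. Every feasible profile has $u_0\ge\sqrt n>1$. The only stable profile therefore has $\theta_0=0$ and $\theta_i=1$ for $i\ge1$. Thus $\PoS\ge\sqrt n$, which matches the upper bound.

After a swap with petal $i$, the core has utility at least $\theta_i+\theta_0/\sqrt n\ge1$. An envy-free profile therefore has $\theta_0\le\theta_i$, and hence $\theta_i\ge\sqrt n/(\sqrt n+1)$, for every petal. So $\PoF\ge n/(\sqrt n+1)\ge\sqrt n-1$.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\eta>0$ be small, and put $\delta=\eta^2$ and $N=\lceil\eta^{-4}\rceil$. Asymptotic notation refers to $\eta\to0$ with $k$ and $\eps$ fixed. The domain consists of two points $a,z$ and $N$ \emph{light} points. Agent $0$ puts mass $1-\eta$ on $a$ and $\eta$ on $z$. Each of the other $k-1$ agents puts mass $1-\eps-\delta$ on $a$, mass $2\delta$ on $z$, and mass $(\eps-\delta)/N$ on each light point.

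Let $P_a$, $P_z$ and $P_\ell$ be the probabilities that $a$, $z$ and a given light point are never sampled. The constraint of each agent other than $0$ reads
\begin{equation}\label{eq:general}
(1-\eps-\delta)P_a+2\delta P_z\le\delta+(\eps-\delta)(1-P_\ell).
\end{equation}
If agent $0$ alone draws $\lceil(\ln2)/\eta\rceil+1$ samples, then $P_a\le\eta^3=\delta\eta$ and $P_z\le(1-\eta)/2$. So \eqref{eq:general} holds, and $\miss_0\le\eta^3+\eta\le\eps$. Hence $\OPT\le(1+o(1))(\ln2)/\eta$.

Now let $\theta$ be a feasible profile of cost at most $\eta^{-3/2}$. A union bound gives $1-P_\ell\le\eta^{-3/2}/N=o(\delta)$, so \eqref{eq:general} forces $P_z\le1/2+o(1)$. The agents other than $0$ sample $z$ with probability at most $2\delta\eta^{-3/2}=o(1)$. By independence and Jensen's inequality, $(1-\eta)^{\theta_0}\le1/2+o(1)$. That is,
\[
\theta_0\ge(1-o(1))\,\frac{\ln2}\eta .
\]
Every agent puts mass at least $1-\eps-\delta$ on $a$. So under $\theta$, and under every permutation of its entries,
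\[
\miss_0\le(\eps+\delta)^{\lfloor\theta_0\rfloor}+\eta<\eps .
\]
Thus $\theta$ is not stable, and it is envy-free only if every agent contributes at least $\theta_0$.

It follows that every stable profile costs more than $\eta^{-3/2}$, so $\PoS\to\infty$. Every envy-free profile costs at least $\min\{\eta^{-3/2},\,(1-o(1))k(\ln2)/\eta\}$, so $\PoF\ge k-o(1)$. Since $\PoF\le k$ always holds, the theorem follows.\qed

\end{document}
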